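\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{A single-cluster principle and Nagaev's formula\\ for U-statistics with polynomial tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe the large deviations of U-statistics whose kernels have polynomial tails and finite variance. The basic result is a finite sample theorem for every centered, square integrable statistic of order $m$ in independent variables: a deviation is the contribution of a single cluster of at most $m$ observations. The exceptional probability is $O(\rho^{1+c})$, where $\rho$ is a truncated moment that is comparable to the deviation probability when the tail is polynomial of index above two.

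For a fixed kernel of rank $d$ whose conditional $L^2$ norms have regularly varying tails of index above two, we deduce the order of the two-sided tail and a formula of Nagaev type for the upper tail, at levels $t\ge n^{-d/2+\kappa}$. The formula has one term for each cluster size, and the observations outside the cluster enter through a Wiener chaos. For non-degenerate kernels it extends, with a Gaussian term, to all $t\ge n^{-1/2}$. It requires that one cluster size dominate or that a conditional moment condition hold, and it can fail otherwise. Under a tail balance condition it is an exact asymptotic equivalence. The polynomial exponent that we find differs from the one suggested by Bakhshizadeh.
\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent with common law $\mu$ on a Polish space. Let $h$ be a symmetric kernel in $m$ variables, with mean $\theta$ and finite variance, and put
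$$U_n=\binom nm^{-1}\sum_{1\le i_1<\dots<i_m\le n}h(X_{i_1},\ldots,X_{i_m}).$$
Our subject is $\bP(U_n-\theta>t)$ when the kernel has polynomial tails.

For $m=1$ the answer is a theorem of A.~V.~Nagaev, see \cite{Nagaev}. If $h$ has a moment of order above two and a regularly varying right tail, then uniformly in $t\ge n^{-1/2}$,
\begin{equation}\label{eq:nagaev}
\bP(U_n-\theta>t)\sim\bar\Phi\Big(\frac{\sqrt n\,t}{\sqrt{\Var h}}\Big)+n\,\bP(h>nt).
\end{equation}
Here $\bar\Phi$ is the standard normal tail, and $\sim$ means that the ratio tends to one. The second term is the probability of one big jump.

For general $m$, Bakhshizadeh \cite{B} bounded the tail of $U_n$ in terms of the tail of $h$. He proved that the bound is logarithmically sharp for several subWeibull kernels, and that it is not sharp for $h(x,y)=xy$. He asked what happens for polynomial tails, and suggested that a kernel with tail $u^{-\gamma}$ leads to a deviation probability $n^{m-\gamma+o(1)}$. He also asked for sharp bounds outside his sufficient condition, and for the right constant in the Gaussian region.

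The obstacle is that a U-statistic can deviate in several ways.
\begin{enumerate}
\item One observation is exceptional and shifts the summands that contain it.
\item Several observations, each ordinary on its own, are exceptional together.
\item A few exceptional observations leave the conditional mean unchanged, but magnify the ordinary fluctuations of the rest of the sample.
\end{enumerate}
The law of $h$ alone does not tell which of these is the cheapest.

We show that all three are instances of one principle. Theorem \ref{thm:cluster} says that a deviation is carried by exactly one \emph{cluster} of at most $m$ observations. It holds for finite samples and assumes only a finite variance. Its error is smaller, by a power, than a truncated moment of the statistic itself.

Theorems \ref{thm:order} and \ref{thm:main} evaluate the resulting probability under regular variation with indices above two. The first gives the order of the two-sided tail beyond the central region. The second is the analogue of \eqref{eq:nagaev}. It includes degenerate kernels away from their central region, and it has the exact Gaussian term for non-degenerate ones. It needs one further assumption, which excludes an interaction between clusters of different sizes. Section \ref{sec:necessity} shows that this assumption cannot be omitted.

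\subsection{Related works}

Hoeffding \cite{Hoeffding} proved the central limit theorem for U-statistics. Rubin and Vitale \cite{RV} and Dynkin and Mandelbaum \cite{DM} identified the limits in the degenerate case. Large deviation principles under exponential moments appear in \cite{EL}. The bound of \cite{B} builds on the truncation method of \cite{BMP} for sums.

Under polynomial moments, the results known to us are inequalities. The estimate $\bP(|U_n-\theta|>t)=o(n^{1-\gamma})$ for $h\in L^\gamma$, $\gamma\ge2$, is classical \cite[Section 5.4]{Serfling}. Giraudo \cite{Giraudo} proved deviation inequalities for Banach valued U-statistics. Klass and Nowicki \cite{KN} estimated moderate functions of nonnegative U-statistics of order two up to constants. Gin\'e, Lata{\l}a and Zinn \cite{GLZ} obtained two-sided Rosenthal inequalities of every order, and we use their upper bound. Our Lemma \ref{lem:twosided} is an estimate of the same type. The idea of truncating a kernel according to its conditional second moments is also not new: see Lata{\l}a and Zinn \cite{LZ}. What we add is a choice of truncation levels that isolates one cluster without losing a constant factor.

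Exact asymptotics for sums are treated in great generality in \cite{DDS}. Poisson and stable limits of U-statistics are studied in \cite{DDMS}, and the tail of a fixed polynomial in heavy-tailed variables in \cite{KV}. Gantert, Prochno and Tuchel \cite{GPT} prove a logarithmic few-big-jumps principle for sums of stretched exponential vectors. We know of no earlier version of \eqref{eq:nagaev} for general kernels of order $m\ge2$. Our Gaussian approximation uses Lindeberg's replacement method, as applied to polynomials in \cite{Rotar,MOO,HAO}.

\subsection{Some applications}\label{sec:applications}

Small $p$-values of a test based on $U_n$ require the tail probability itself, not just its logarithm. The following formulas, verified in Remark \ref{rem:examples}, illustrate the three mechanisms in order. Write $\sigma^2=\Var\E[h\mid X_1]$, and let $N$ be standard normal. In the first and third examples, $X$ is real and $\bP(|X|>u)$ is regularly varying with index $-\gamma<-2$.
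\begin{enumerate}
\item For Gini's mean difference $h(x,y)=|x-y|$, uniformly in $t\ge n^{-1/2}$,
$$\bP(U_n-\theta>t)\sim\bar\Phi\big(\sqrt n\,t/(2\sigma)\big)+n\,\bP(|X|>nt/2).$$
\item Let $\mu$ have a bounded density on $\mathbb R^D$, and let $h(x,y)=|x-y|^{-s}$ with $0<s<D/2$. If $\sigma>0$, then uniformly in $t\ge n^{-1/2}$,
$$\bP(U_n-\theta>t)\sim\bar\Phi\big(\sqrt n\,t/(2\sigma)\big)+\binom n2\bP(h>n^2t/2).$$
\item For $h(x,y)=xy$ with $\E X=0$ and $\E X^2=1$, and for fixed $t>0$,
$$\bP(U_n>t)\sim\tfrac12\,\E|N|^\gamma\;n\,\bP(|X|>n^{3/2}t/2).$$
\end{enumerate}

\section{Main results}

In Sections \ref{sec:finite} and \ref{sec:cluster}, the variables $X_1,\ldots,X_n$ are independent but need not have the same law. We return to a fixed kernel and an i.i.d.\ sample in Section \ref{sec:exact}.

\subsection{Finite sample bounds}\label{sec:finite}

Let $\E_i$ denote integration over $X_i$. For $R\subseteq[n]=\{1,\ldots,n\}$, put $X_R=(X_i)_{i\in R}$ and $\pi_R=\prod_{i\in R}(\mathrm{Id}-\E_i)$. The operator $\pi_R$ is an orthogonal projection in $L^2$.

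\begin{defn}
A \emph{centered statistic of order $m$} is a sum $V=\sum_{1\le|I|\le m}f_I$, where $f_I$ is a square integrable function of $X_I$ and $\E_if_I=0$ for all $i\in I$. The \emph{contribution} of a set $R$ and its \emph{scale} are
$$T_R=\pi_RV=\sum_{I\supseteq R}f_I,\qquad v_R=\E[T_R^2\mid X_R]^{1/2}=\Big(\sum_{I\supseteq R}\E[f_I^2\mid X_R]\Big)^{1/2}.$$
\end{defn}

By the Hoeffding decomposition, every sum of square integrable functions of at most $m$ variables has this form after centering. Weighted and incomplete U-statistics are therefore included. The deviation level is absorbed in $V$, as in $V=(U_n-\theta)/t$.

All index sets below have at most $m$ elements. We have $v_\emptyset^2=\Var V$. Since each $I$ has at most $2^m$ subsets,
\begin{equation}\label{eq:tower}
\sum_{R\supseteq J}\E[v_R^2\mid X_J]\le2^mv_J^2\qquad\text{for every }J.
\end{equation}
Fix $q\ge4$ and define
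$$\omega(u)=\min(u^2,u^q),\qquad\rho=\E\,\omega(|V|),\qquad\Lambda=\sum_{R\ne\emptyset}\E\,\omega(v_R).$$
Then $\omega(u+u')\le2^q(\omega(u)+\omega(u'))$, and for $0<\delta\le1$,
\begin{equation}\label{eq:omega}
\one\{u>\delta\}\le\delta^{-q}\omega(u),\qquad u^2\one\{u>\delta\}\le\delta^{2-q}\omega(u),\qquad u^{2q}\one\{u\le\delta\}\le\delta^q\omega(u).
\end{equation}
In the finite sample statements, constants depend only on $m$, on $q$, and on the exponent $\nu$ when it appears.

\begin{lemma}[Section 2 of \cite{GLZ}, with the decoupling inequality of \cite{dlP}]\label{lem:rosenthal}
For every centered statistic of order $m$ and every $\nu\ge2$, we have $\E|V|^\nu\le C\sum_R\E v_R^\nu$, where the sum includes $R=\emptyset$.
\end{lemma}

Given thresholds $\eta_1,\ldots,\eta_m>0$, call a nonempty set $R$ \emph{large} if $v_R>\eta_{|R|}$. Let $b_I$ be the indicator that $I$ contains a large set. Then $V=V^-+V^+$, where
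$$V^-=\sum_I\pi_I\big((1-b_I)f_I\big),\qquad V^+=\sum_I\pi_I(b_If_I).$$
Both parts are centered statistics of order $m$. Write $v_R^-$ for the scales of $V^-$.

\begin{lemma}\label{lem:truncation}
Suppose that all thresholds are at most $\eta$. Then
$$\E(V^+)^2\le\sum_R\E[v_R^2;\,R\text{ large}],\qquad v_\emptyset^-\le v_\emptyset.$$
For $R\ne\emptyset$ and $\nu\ge2$, we have $v_R^-\le C\eta$ and $\E(v_R^-)^\nu\le C\,\E[v_R^\nu;\,v_R\le\eta]$.
\end{lemma}

\begin{proof}
The first two bounds follow from orthogonality and from $b_I\le\sum_{R\subseteq I}\one\{R\text{ large}\}$. Put $\bar f_I=(1-b_I)f_I$. Expanding $\pi_I$, and using Jensen's inequality and independence, we get for $R\subseteq I$
$$\E[(\pi_I\bar f_I)^2\mid X_R]\le4^m\sum_{J\subseteq R}\E[\bar f_I^{\,2}\mid X_J].$$
If $R\neq\emptyset$, then $\bar f_I^{\,2}\le f_I^2\one\{v_R\le\eta\}$. Summation over $I\supseteq R$ gives
$$(v_R^-)^2\le4^m\sum_{J\subseteq R}\E\big[v_R^2\one\{v_R\le\eta\}\mid X_J\big].$$
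The last two bounds follow from this and Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:twosided}
We have $C^{-1}\rho\le\omega(v_\emptyset)+\Lambda\le C\rho$. Moreover, for every $s>0$,
\begin{equation}\label{eq:dual}
\sum_R\E[v_R^2;\,v_R>s]\le2^{m+2}\,\E\big[V^2;\,|V|>2^{-m-1}s\big].
\end{equation}
\end{lemma}

\begin{proof}
If $v_\emptyset>1$, then $\rho\le v_\emptyset^2=\omega(v_\emptyset)$. Otherwise take all thresholds equal to $1$. Lemmas \ref{lem:rosenthal} and \ref{lem:truncation} give
$$\rho\le2^q\big(\E|V^-|^q+\E(V^+)^2\big)\le C\big(\omega(v_\emptyset)+\Lambda\big).$$

Next let $b$ be the left side of \eqref{eq:dual}, and put
$$Q=\sum_R\pi_R\big(\one\{v_R>s\}T_R\big)=\sum_I\pi_I\Big(f_I\sum_{R\subseteq I}\one\{v_R>s\}\Big).$$
The first expression gives $\E[VQ]=b$ and $\E|Q|\le2^m\sum_R\E[v_R;v_R>s]\le2^mb/s$. The second gives $\E Q^2\le2^mb$. Splitting $\E[VQ]$ according to the size of $|V|$, we obtain
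$$b\le\frac b2+\Big(2^mb\;\E\big[V^2;\,|V|>2^{-m-1}s\big]\Big)^{1/2},$$
which is \eqref{eq:dual}. Finally, $\omega(u)=\int_0^1u^2\one\{u>s\}(q-2)s^{q-3}\,ds$. Integrating \eqref{eq:dual} therefore gives $\omega(v_\emptyset)+\Lambda\le C\rho$.
\end{proof}

\subsection{The single-cluster principle}\label{sec:cluster}

\begin{defn}\label{def:cluster}
For $\eta\in(0,1)$, use the thresholds $\eta_j=\eta^{q^{m-j}}$, $1\le j\le m$. A \emph{cluster} is a large set that has no large proper subset.
\end{defn}

Whether $R$ is a cluster depends only on $X_R$. The thresholds satisfy $\eta_{j-1}=\eta_j^q$, so a proper subset of a cluster has a much smaller scale than the cluster itself. This makes it unlikely that the same subset lies in a second cluster.

\begin{theorem}\label{thm:cluster}
Let $V$ be a centered statistic of order $m$, and suppose that $\rho\le\eta^{3q^m}$. Let $K$ be the number of clusters. Then
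$$\E[K(K-1)]\le C\eta^2\rho,\qquad\bP\Big(\Big|V-\sum_{R\text{ a cluster}}T_R\Big|>\eta^{1/4}\Big)\le C\eta^2\rho.$$
Consequently, for every $u>0$,
\begin{equation}\label{eq:sandwich}
\bP(V>u+\eta^{1/4})-C\eta^2\rho\le\sum_R\bP(R\text{ is a cluster},\ T_R>u)\le\bP(V>u-\eta^{1/4})+C\eta^2\rho.
\end{equation}
\end{theorem}

The proof is in Section \ref{pf:cluster}.

\begin{remark}
If $0<\rho<1$, the choice $\eta=\rho^{1/(3q^m)}$ makes the error $O(\rho^{1+c})$. Suppose that the tail of $V$ is polynomial, in the sense that
$$\bP(|V|>y)\le C_0\max(y^{-\beta},y^{-\beta'})\,\bP(|V|>1)\qquad\text{for all }y>0,$$
where $2<\beta\le\beta'<q$. Integration gives $\rho=O(\bP(|V|>1))$. The error is then smaller, by a power, than the probability of the deviation.
\end{remark}

\subsection{Exact large deviation asymptotics}\label{sec:exact}

Let the sample be i.i.d., and let $h$ be a fixed non-constant kernel. Put $h_k=\E[h\mid X_{[k]}]$ and $g_k=\pi_{[k]}h_k$. The Hoeffding decomposition is
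\begin{equation}\label{eq:hoeffding}
U_n-\theta=\sum_{k=d}^m\binom mk\binom nk^{-1}\sum_{|I|=k}g_k(X_I),
\end{equation}
where the \emph{rank} $d$ is the least $k\ge1$ with $g_k\ne0$. A \emph{pair} means $(k,r)$ with $d\le k\le m$ and $1\le r\le k$.

Take a white noise with intensity $\mu$, independent of the sample, and let $\cW_j$ be its multiple Wiener integral of order $j$. Thus $\E\,\cW_j(f)^2=j!\,\|f\|_2^2$ for symmetric $f$, and $\cW_0$ is the identity on constants. For each pair define
$$\sigma_{k,r}=\E[g_k^2\mid X_{[r]}]^{1/2},\qquad Y_{k,r}=\frac{m!}{(m-k)!\,(k-r)!}\,\cW_{k-r}\big(g_k(X_1,\ldots,X_r,\cdot\,)\big).$$
In particular, $\sigma_{r,r}=|g_r|$ and $Y_{r,r}=\frac{m!}{(m-r)!}g_r$.

\begin{assumption}\label{as:tails}
For each pair there is a positive function $F_{k,r}$, regularly varying at infinity with index $-\gamma_{k,r}<-2$, such that either
$$\bP(\sigma_{k,r}>u)\sim F_{k,r}(u)\qquad\text{or}\qquad\bP(\sigma_{k,r}>u)=o(F_{k,r}(u)).$$
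In the first case the pair is called \emph{exact}.
\end{assumption}

The second alternative holds with $F_{k,r}(u)=u^{-\gamma}$ whenever $\E\sigma_{k,r}^\gamma<\infty$. Regular variation is thus needed only for the pairs that matter. For a sequence of levels $t=t_n$, put
$$p_{k,r}=n^rF_{k,r}\big(n^{(k+r)/2}t\big),\qquad p_r=\sum_kp_{k,r},\qquad p=\sum_rp_r.$$
Limits are taken as $n\to\infty$. The sequence $t_n$ is arbitrary, so the results are uniform over any range of levels on which their assumptions hold along every sequence.

\begin{assumption}\label{as:tight}
The exact pairs carry a fixed fraction of $p$, that is, $\liminf p^{-1}\sum_{(k,r)\text{ exact}}p_{k,r}>0$.
\end{assumption}

\begin{theorem}\label{thm:order}
Let $t\ge n^{-d/2+\kappa}$ for some fixed $\kappa>0$. Under Assumptions \ref{as:tails} and \ref{as:tight}, the ratio $\bP(|U_n-\theta|>t)/p$ is bounded away from $0$ and $\infty$ for large $n$. In particular, for $t=t_0n^\tau$ with $t_0>0$ and $\tau>-d/2$,
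\begin{equation}\label{eq:exponent}
\lim_{n\to\infty}\frac{-\log\bP(|U_n-\theta|>t)}{\log n}=\min_{(k,r)}\Big\{\gamma_{k,r}\Big(\tau+\frac{k+r}2\Big)-r\Big\}.
\end{equation}
\end{theorem}

The exact constant requires one more assumption.

\begin{assumption}\label{as:separation}
At least one of the following holds.
\begin{enumerate}
\item[(a)] One cluster size dominates: $\max_rp_r/p\to1$.
\item[(b)] For some $\beta>2$ and all pairs with $r<k$, the variable $\tau_{k,r}=\E[|g_k|^\beta\mid X_{[r]}]^{1/\beta}$ satisfies $\bP(\tau_{k,r}>u)=O(F_{k,r}(u))$.
\end{enumerate}
\end{assumption}

For $t=t_0n^\tau$, condition (a) holds whenever all minimizers in \eqref{eq:exponent} have the same $r$. Condition (b) does not involve $t$, so it also covers the levels at which the dominant cluster size changes.

Put $\Psi_n(t)=\bar\Phi\big(\sqrt n\,t/(m\|g_1\|_2)\big)$ if $d=1$, and $\Psi_n(t)=0$ if $d\ge2$. We consider the levels
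\begin{equation}\label{eq:range}
t\ge n^{-1/2}\quad\text{if }d=1,\qquad\qquad t\ge n^{-d/2+\kappa}\ \text{ for some fixed }\kappa>0\quad\text{if }d\ge2.
\end{equation}

\begin{theorem}\label{thm:main}
Under \eqref{eq:range} and Assumptions \ref{as:tails} and \ref{as:separation},
\begin{equation}\label{eq:main}
\bP(U_n-\theta>t)=(1+o(1))\Psi_n(t)+\sum_{r=1}^m\binom nr\,\bP\Big(\sum_{k=\max(r,d)}^m\frac{Y_{k,r}}{n^{(k+r)/2}}>t\Big)+o(p).
\end{equation}
Suppose in addition that Assumption \ref{as:tight} holds, and that every exact pair of the form $(r,r)$ satisfies
\begin{equation}\label{eq:balance}
\liminf_{u\to\infty}\frac{\bP(g_r>u)}{\bP(|g_r|>u)}>0.
\end{equation}
Then the sum over $r$ is of order $p$, so \eqref{eq:main} is an asymptotic equivalence.
\end{theorem}

\begin{corollary}\label{cor:pair}
Assume \eqref{eq:range} and Assumption \ref{as:tails}. Suppose that $p_{k,r}/p\to1$ for an exact pair $(k,r)$. If $k=r$, suppose also that \eqref{eq:balance} holds for this $r$. Then
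$$\bP(U_n-\theta>t)\sim\Psi_n(t)+\binom nr\,\bP\big(Y_{k,r}>n^{(k+r)/2}t\big).$$
\end{corollary}

These three statements are proved in Section \ref{pf:main}. For kernels that are bounded below, and for fixed $t$, both the hypotheses and the answer can be given in terms of the conditional means alone.

\begin{corollary}\label{cor:positive}
Let $h$ be bounded below. Suppose that for some $r\in[m]$ the tail $\bP(h_r>u)$ is regularly varying with index $-\gamma_r<-2$. Suppose that for every other $s\in[m]$ there is $\gamma_s>2$ with $\E|h_s|^{\gamma_s}<\infty$ and $s(\gamma_s-1)>r(\gamma_r-1)$. Then for every fixed $t>0$,
$$\bP(U_n-\theta>t)\sim\binom nr\,\bP\Big(h_r>t\binom nr\Big/\binom mr\Big)=n^{-r(\gamma_r-1)+o(1)}.$$
\end{corollary}

The proof is in Section \ref{pf:positive}.

\begin{remark}[The exponent suggested in \cite{B}]
In Corollary \ref{cor:positive}, let $m\ge2$ and let the tail of $h$ be regularly varying with index $-\gamma$. Then $\gamma_r\ge\gamma$ by Jensen's inequality, and $\gamma_m\le\gamma$. Hence
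$$\gamma-1\le r(\gamma_r-1)\le m(\gamma-1),$$
and the exponent never equals $\gamma-m$. The first inequality also follows from the classical estimate in \cite{Serfling}.

Every value in this interval occurs when $\gamma>2$. Take $X_i=(A_i,B_i)$, with $A_i$ Pareto of index $\alpha\ge\gamma$ and $B_i$ independent and uniform on $[0,1]$. Let $h=A_1+\dots+A_m+\{B_1+\dots+B_m\}^{-1/\gamma}$, where the braces denote the fractional part. The corollary gives the exponent $\min\{\alpha-1,\,m(\gamma-1)\}$ whenever these two numbers differ.
\end{remark}

\begin{remark}\label{rem:examples}
The formulas of Section \ref{sec:applications} follow from Corollary \ref{cor:pair}.
\begin{enumerate}
\item Here $g_1(x)=|x|+O(1)$ and $|g_2(x,y)|\le2\min(|x|,|y|)+O(1)$, so $\sigma_{2,1}$ is bounded. Take $F_{2,1}(u)=F_{2,2}(u)=u^{-\gamma-1}$. The exact pair $(1,1)$ dominates.
\item Here $g_1$ and $\sigma_{2,1}$ are bounded, so their pairs may be given arbitrarily large indices. The density of $X_1-X_2$ is continuous and positive at $0$, which gives $\bP(h>u)\sim cu^{-D/s}$. Since $g_2=h+O(1)$, the pair $(2,2)$ is exact and dominates.
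\item Here $d=2$, $\sigma_{2,1}=|X_1|$ and $Y_{2,1}=2X_1N$. The kernel has all moments of order below $\gamma$. Since $3\gamma/2-1<2\gamma-2$, the pair $(2,1)$ dominates. Breiman's lemma \cite{Breiman} gives $\bP(|X_1N|>u)\sim\E|N|^\gamma\,\bP(|X_1|>u)$, and $X_1N$ is symmetric.
\end{enumerate}
\end{remark}

\subsection{Discussion on the necessity of Assumption \ref{as:separation}}\label{sec:necessity}

Without Assumption \ref{as:separation}, an exceptional observation may interact strongly with a bounded number of others. Its contribution is then of Poisson type, and \eqref{eq:main} can fail.

Let $X=(A,B)$, where $\bP(A>a)=a^{-4}$ for $a\ge1$, and $B$ is independent and uniform on $[0,1]$. Put
$$h(X_1,X_2)=A_1^2\,\one\{A_1B_2<1\}+A_2^2\,\one\{A_2B_1<1\}.$$
The two summands are independent, and each has tail $\frac45u^{-5/2}$ for $u\ge1$. Direct computation gives
$$g_1=A_1+O(1),\qquad\sigma_{2,1}=A_1^{3/2}+O\big(A_1+\sqrt{\log(1/B_1)}\big),\qquad\bP(|g_2|>u)\sim\bP(g_2>u)\sim\tfrac85u^{-5/2}.$$
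All three pairs are exact, \eqref{eq:balance} holds, and every $p_{k,r}$ is of order $n^{-3}$ for fixed $t\ge1$. Here $Y_{2,1}=2\sigma_{2,1}N$, with $N$ standard normal given $X_1$. Restrict the term $r=1$ to the event $\{\sigma_{2,1}>n^{3/2}t,\ N>1\}$. This shows that the right side of \eqref{eq:main} is at least
\begin{equation}\label{eq:false}
n^{-3}\Big(\tfrac45(t/2)^{-5/2}+\bar\Phi(1)\,t^{-8/3}+o(1)\Big).
\end{equation}

Now apply Theorem \ref{thm:cluster} to $V=(U_n-\theta)/t$, with a small fixed $\eta$. For large $q$ we have $\rho=O(n^{-3})$, by \eqref{eq:far} below. If $\{1,2\}$ is large, then $\max(A_1,A_2)\ge c\sqrt{\eta t}\,n$. One of its points then has scale at least $c'\sqrt{\eta/t}>\eta_1$. Hence every cluster is a singleton.

If $\{1\}$ is a cluster, then $A_1\ge c_\eta n$, apart from an event of exponentially small probability. Also
$$t\,T_{\{1\}}\le\binom n2^{-1}\sum_{j=2}^n\big(A_1^2\,\one\{B_j<1/A_1\}+A_j^2\big).$$
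Given $A_1=na$, the right side converges in law to $2a^2P_{1/a}$, where $P_\lambda$ is Poisson with mean $\lambda$. Use \eqref{eq:sandwich}, let $n\to\infty$, and then let $\eta\to0$. Since $\bP(P_{1/a}=j)\le a^{-j}/j!$, we obtain
$$\limsup_{n\to\infty}n^3\,\bP(U_n-\theta>t)\le\sum_{j\ge1}\int_{\sqrt{t/(2j)}}^\infty\frac{a^{-j}}{j!}\,4a^{-5}\,da\le\tfrac45(t/2)^{-5/2}+Ct^{-3},$$
with $C$ independent of $t\ge1$. For large fixed $t$ this is smaller than the constant in \eqref{eq:false}. So \eqref{eq:main} is false for this kernel, although Theorems \ref{thm:cluster} and \ref{thm:order} still apply.

\section{Future works}

Three cases remain outside our results. For degenerate kernels we have not treated the levels $t=n^{-d/2+o(1)}$. There one expects \eqref{eq:main} to acquire a term with $r=0$, the tail of the limiting Wiener chaos.

If \eqref{eq:balance} fails for the dominant pair, the theorem may give only $o(p)$ for the non-Gaussian part of the upper tail. Finding its true order would require an expansion beyond the first cluster.

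Finally, tail indices in $(1,2]$ call for truncated conditional variances in place of $v_R$. Stable integrals should then appear alongside the Gaussian ones.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:cluster}}\label{pf:cluster}

Let $\chi_R$ be the indicator that $R$ is a cluster. Lemma \ref{lem:twosided} and the hypothesis give $\Lambda\le C\rho\le C\eta_1^{3q}$ and $v_\emptyset^q\le C\rho$.

\medskip\noindent\emph{Step 1: a new cluster is unlikely.} We claim that for $|L|\le m$ and $1\le s\le m$,
\begin{equation}\label{eq:new}
\sum_{|R|=s,\ R\not\subseteq L}\E[\chi_R\mid X_L]\le C\eta_s^{2q-2}.
\end{equation}
Group the sets $R$ according to $J=R\cap L$, and note that $\E[\chi_R\mid X_L]=\E[\chi_R\mid X_J]$. By \eqref{eq:omega}, the group $J=\emptyset$ contributes at most $\eta_s^{-q}\Lambda\le C\eta_s^{2q}$. If $J\ne\emptyset$, then $J$ is a proper subset of $R$, so $\eta_{|J|}\le\eta_s^q$ and
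$$\chi_R\le\eta_s^{-2}v_R^2\,\one\{v_J\le\eta_s^q\}.$$
By \eqref{eq:tower}, such a group contributes at most $2^m\eta_s^{2q-2}$. There are at most $2^m$ groups, which proves \eqref{eq:new}.

\medskip\noindent\emph{Step 2: two clusters.} Distinct clusters are never nested. To count pairs $R\ne R'$ with $|R'|\le|R|$, apply \eqref{eq:new} with $L=R$. Since $\eta_s$ increases with $s$,
\begin{equation}\label{eq:two}
\E[K(K-1)]\le C\sum_{r=1}^m\eta_r^{2q-2}\sum_{|R|=r}\E\chi_R\le C\sum_{r=1}^m\eta_r^{q-2}\Lambda\le C\eta^2\rho.
\end{equation}

\medskip\noindent\emph{Step 3: removing the projections from $V^+$.} A set contains a large set exactly when it contains a cluster. Thus $\sum_Ib_If_I=\sum_R\chi_RT_R$ on the event $\{K\le1\}$. Put $\Delta=\sum_Ib_If_I-V^+$. The Hoeffding decomposition of each $b_If_I$ gives
$$\Delta=\sum_{|L|<m}\pi_L\Delta_L,\qquad\Delta_L=\sum_{I\supsetneq L}\E[b_If_I\mid X_L].$$
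By orthogonality, $\E\Delta^2\le\sum_L\E\Delta_L^2$.

By inclusion and exclusion, $b_I$ is a signed sum of the products $\prod_{R\in\mathcal R}\chi_R$, where $\mathcal R$ runs over nonempty families of nonempty subsets of $I$. If $\mathcal R$ misses some $i\in I\setminus L$, then $\E[f_I\prod_{R\in\mathcal R}\chi_R\mid X_L]=0$, because $\E_if_I=0$. Let $A_s(I,L)$ be the event that the clusters contained in $I$ cover $I\setminus L$, and that one of them has size $s$ and is not contained in $L$. Then
\begin{equation}\label{eq:cover}
|\Delta_L|\le C\sum_{s=1}^m\sum_{I\supsetneq L}\E\big[|f_I|\,\one_{A_s(I,L)}\mid X_L\big].
\end{equation}

On $A_s(I,L)$ we can write $I=L\cup R_1\cup\dots\cup R_\ell$ with $\ell\le m$ and $|R_1|=s$, where each $R_j$ is a cluster not contained in $L\cup R_1\cup\dots\cup R_{j-1}$. All these unions have at most $m$ elements. Sum over $R_\ell,\ldots,R_1$ in this order, using \eqref{eq:new} each time. This gives
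$$\sum_{I\supsetneq L}\bP(A_s(I,L)\mid X_L)\le C\eta_s^{2q-2}.$$
Apply the Cauchy--Schwarz inequality to \eqref{eq:cover}, separately for each $s$:
$$\Delta_L^2\le C\sum_{s=1}^m\eta_s^{2q-2}\sum_{I\supsetneq L}\E\big[f_I^2\,\one_{A_s(I,L)}\mid X_L\big].$$
We have $\one_{A_s(I,L)}\le\sum_{R\subseteq I,\,|R|=s}\chi_R$, and each $I$ has at most $2^m$ subsets $L$. Hence, by \eqref{eq:omega},
\begin{equation}\label{eq:delta}
\E\Delta^2\le C\sum_{s=1}^m\eta_s^{2q-2}\sum_{|R|=s}\E[v_R^2\chi_R]\le C\sum_{s=1}^m\eta_s^q\Lambda\le C\eta^q\rho.
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.} By Lemmas \ref{lem:rosenthal} and \ref{lem:truncation} and by \eqref{eq:omega},
\begin{equation}\label{eq:small}
\E|V^-|^{2q}\le C\big(v_\emptyset^{2q}+\eta^q\Lambda\big)\le C\eta^q\rho.
\end{equation}
On $\{K\le1\}$ we have $V-\sum_R\chi_RT_R=V^--\Delta$. Markov's inequality, with \eqref{eq:delta} and \eqref{eq:small}, gives $\bP(|V^--\Delta|>\eta^{1/4})\le C\eta^{q/2}\rho\le C\eta^2\rho$. Together with \eqref{eq:two}, this proves the two bounds of the theorem. They imply \eqref{eq:sandwich}, because $\E[K;K\ge2]\le\E[K(K-1)]$. \qed

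\subsection{Gaussian approximation of the contribution of a cluster}

We use the following standard facts. Let $H\neq0$ be a sum of multiple Wiener integrals of orders $0,\ldots,m$. Hypercontractivity \cite{Janson} and the Carbery--Wright inequality \cite{CW} give, for $\nu\ge2$ and $\eps>0$,
\begin{equation}\label{eq:chaos}
\E|H|^\nu\le C\|H\|_2^\nu,\qquad\bP(|H|>1)\le C\omega(\|H\|_2),\qquad\bP(|H|\le\eps)\le C\big(\eps/\|H\|_2\big)^{1/m}.
\end{equation}
If $H$ is centered, the first bound and H\"older's inequality imply $\E H_+=\frac12\E|H|\ge c\|H\|_2$. The Paley--Zygmund inequality then gives
\begin{equation}\label{eq:up}
\bP(H\ge c\|H\|_2)\ge c.
\end{equation}
We also use the limit theorem of \cite{RV,DM}. If $f_1,\ldots,f_m$ are fixed symmetric square integrable kernels, centered in each variable, then the sums $n^{-k/2}\sum_{|I|=k}f_k(X_I)$ converge jointly in law to the variables $\cW_k(f_k)/k!$.

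Call a centered statistic \emph{symmetric} if the sample is i.i.d.\ and $f_I=f_{|I|}(X_I)$ for symmetric kernels $f_k$. These kernels may depend on $n$.

\begin{lemma}\label{lem:lindeberg}
Let $V$ be symmetric, let $n\ge m$, and put $G=\sum_kn^{k/2}\cW_k(f_k)/k!$. Suppose that the first three derivatives of $\phi$ are bounded by $1$. Then for every $\delta>0$,
$$|\E\phi(V)-\E\phi(G)|\le C\big(\cL(\delta)^{1/2}+\delta v_\emptyset^2+n^{-1/2}v_\emptyset\big),\qquad\cL(\delta)=\sum_{R\ne\emptyset}\E[v_R^2;\,v_R>\delta].$$
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:truncation} with all thresholds equal to $\delta$. The statistics $V^\pm$ are symmetric. Both $V^+$ and its Gaussian counterpart have second moment at most $C\cL(\delta)$. We may therefore replace $V$ by $V^-$, and assume that $v_R\le C\delta$ for all $R\ne\emptyset$.

Fix an integer $M$ and take further independent copies $X_{i,l}$, $l\le M$. Write $V=\sum_I\int f_{|I|}\,d\bigotimes_{i\in I}\xi_i$, where $\xi_i$ is the unit mass at $X_i$. Define $V^{(j)}$ by replacing $\xi_i$, for every $i\le j$, with $M^{-1/2}$ times the sum of the unit masses at $X_{i,1},\ldots,X_{i,M}$. Each $V^{(j)}$ is a centered statistic of order $m$ in the enlarged family of variables. A set that contains two variables with the same index $i$ has scale zero. Any other set, with index set $R$, has scale $M^{-|R\cap[j]|/2}v_R$, evaluated at its own variables. So all nonempty sets still have scale at most $C\delta$.

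Write $V^{(j-1)}=A+D$ and $V^{(j)}=A+D'$, where $A$ collects the terms with $j\notin I$. Given the variables with indices other than $j$, the sums $D$ and $D'$ are centered and have the same variance. Taylor's formula gives
$$|\E\phi(V^{(j)})-\E\phi(V^{(j-1)})|\le\E|D|^3+\E|D'|^3.$$
We have $\E D^2=\E D'^2=\E v_{\{j\}}^2\le C\delta^2$. Thus every scale of $D$ and of $D'$, including that of the empty set, is at most $C\delta$. Lemma \ref{lem:rosenthal} with $\nu=3$, and \eqref{eq:tower} with $J=\emptyset$, bound both third moments by $C\delta\,\E v_{\{j\}}^2$. The sum over $j$ is at most $C\delta v_\emptyset^2$.

Finally, compare $V^{(n)}$ with $\sum_kM^{-k/2}\sum f_k$, where the inner sum runs over all $k$-subsets of the $nM$ new variables. The difference consists of the subsets with a repeated index $i$. Its second moment is at most $C\sum_kn^{k-1}\|f_k\|_2^2\le Cv_\emptyset^2/n$. As $M\to\infty$, the complete sum converges in law to $G$.
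\end{proof}

For a symmetric statistic and $|R|=r\ge1$, define
$$G_R=\sum_{k=r}^m\frac{n(n-1)\cdots(n-k+1)}{n^{(k+r)/2}\,(k-r)!}\,\cW_{k-r}\big(f_k(X_R,\cdot\,)\big),\qquad\cN(u)=\sum_{R\ne\emptyset}\bP(G_R>u).$$
For $n\ge2m$ we have $\E[G_R^2\mid X_R]\le Cv_R^2$. The interaction between nested sets is measured by
$$\Gamma(\delta)=\sum_{\emptyset\ne R\subsetneq S}\E[v_S^2;\ v_R>\delta,\ v_S>\delta].$$

\begin{lemma}\label{lem:gaussian}
Let $V=V_n$ be symmetric centered statistics of order $m$, and let $p=p_n>0$ tend to $0$. Suppose that $\rho=O(p)$, and that $\Gamma(\delta)=o(p)$ for every $\delta\in(0,1]$. Then for fixed $0<u<u'$,
$$\bP(V>u')\le\cN(u)+o(p),\qquad\cN(u')\le\bP(V>u)+o(p).$$
\end{lemma}

\begin{proof}
Let $\phi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,u]$ and to $1$ on $[u',\infty)$. It suffices to prove
\begin{equation}\label{eq:smooth}
\E\phi(V)=\sum_{R\ne\emptyset}\E\phi(G_R)+o(p).
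\end{equation}
Lemma \ref{lem:twosided} gives $\Lambda=O(p)$. Fix $\eta\in(0,1)$ with $\eta^{1/4}<u/2$, and use the thresholds of Definition \ref{def:cluster}. We make four replacements.

First, Theorem \ref{thm:cluster} applies for large $n$ and gives
$$\Big|\E\phi(V)-\sum_R\E[\chi_R\phi(T_R)]\Big|\le C_\phi\eta^{1/4}\bP(V>u/2)+C\eta^2\rho\le C_\phi\eta^{1/4}\rho.$$

Second, the expected number of large sets that are not clusters is at most $\eta_1^{-2}\Gamma(\eta_1)=o(p)$. So $\chi_R$ may be replaced by $\one\{R\text{ large}\}$.

Third, condition on $X_R$. Then $T_R-f_R$ is a symmetric centered statistic in the other $n-r$ variables. Its variance is at most $v_R^2$, and a nonempty set $J$ has scale $v_{R\cup J}$. Apply Lemma \ref{lem:lindeberg} to a multiple of $\phi(f_R+\cdot\,)$. The coefficients of the resulting chaos, including the constant $f_R$, agree with those of $G_R$ up to factors $1+O(1/n)$. Hence
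$$\big|\E[\phi(T_R)-\phi(G_R)\mid X_R]\big|\le C_\phi\Big(\Big(\sum_{S\supsetneq R}\E[v_S^2\one\{v_S>\delta\}\mid X_R]\Big)^{1/2}+\delta v_R^2+n^{-1/2}v_R\Big).$$
Take $\delta\le\eta_1$, integrate over the event that $R$ is large, and sum over $R$. By the Cauchy--Schwarz inequality and \eqref{eq:omega}, the total is at most
$$C_{\phi,\eta}\big((\Lambda\,\Gamma(\delta))^{1/2}+\delta\Lambda+n^{-1/2}\Lambda\big).$$
Since $\delta$ can be arbitrarily small, replacing $T_R$ by $G_R$ costs $o(p)$.

Fourth, \eqref{eq:chaos} and \eqref{eq:omega} give
$$\sum_{R\neq\emptyset}\E[\phi(G_R);\,R\text{ not large}]\le C_\phi\sum_{R\neq\emptyset}\E[v_R^{2q};\,v_R\le\eta]\le C_\phi\eta^q\Lambda.$$
Letting $n\to\infty$ and then $\eta\to0$ proves \eqref{eq:smooth}.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:order} and \ref{thm:main} and of Corollary \ref{cor:pair}}\label{pf:main}

Constants may now depend on the kernel, the law $\mu$, the functions $F_{k,r}$, and the constants in the hypotheses. Put
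$$V=\frac{U_n-\theta}t,\qquad x=n^{d/2}t\ge1,\qquad u_{k,r}=n^{(k+r)/2}t.$$
By \eqref{eq:hoeffding}, $G_{[r]}=\sum_kY_{k,r}/u_{k,r}$. Thus $\cN(1)$ is the sum over $r$ in \eqref{eq:main}. For $n\ge2m$, we also get from \eqref{eq:hoeffding}
\begin{equation}\label{eq:scales}
c\sum_k\frac{\sigma_{k,r}}{u_{k,r}}\le v_{[r]}\le C\sum_k\frac{\sigma_{k,r}}{u_{k,r}},\qquad v_\emptyset\le\frac Cx.
\end{equation}

Fix $\beta$ and $\bar\gamma$ with $2<\beta<\gamma_{k,r}<\bar\gamma$ for all pairs. Assumption \ref{as:separation}(b) persists when its exponent is decreased, so if it is in force we may use the same $\beta$ there. Since $n^{r/2}x\le u_{k,r}\le n^mx$, we have for large $n$
\begin{equation}\label{eq:pbounds}
(n^mx)^{-\bar\gamma}\le p\le Cn^{1-\beta/2}.
\end{equation}
Take $q>\max(4,\bar\gamma)$. Karamata's theorem \cite{BGT} gives $\E\,\omega(\sigma_{k,r}/u)\le CF_{k,r}(u)$ for large $u$. Therefore
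\begin{equation}\label{eq:lambda}
\sum_{|R|=r}\E\,\omega(v_R)\le Cp_r,\qquad\Lambda\le Cp,\qquad\cN(1)\le Cp,
\end{equation}
where the last bound uses \eqref{eq:chaos}. If $x\ge n^\kappa$, take also $q\ge(1+m/\kappa)\bar\gamma$. Then $x^{-q}\le p$ by \eqref{eq:pbounds}, and Lemma \ref{lem:twosided} yields
\begin{equation}\label{eq:far}
\rho\le Cp\qquad\text{uniformly in }x\ge n^\kappa.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:order}]
Apply \eqref{eq:far} at the level $yt$, and use Potter's bounds \cite{BGT}. This gives $\bP(|V|>y)\le Cy^{-\beta}p$ for all $y\ge1$. The case $y=1$ is the upper bound. Integration gives $\E[V^2;|V|>y]\le Cy^{2-\beta}p$.

For the lower bound, use \eqref{eq:dual} with $s=2^{m+1}$. Together with \eqref{eq:scales} and Assumption \ref{as:tight}, it gives $\E[V^2;|V|>1]\ge cp$. For a sufficiently large fixed $y$ we conclude that $y^2\,\bP(|V|>1)\ge cp/2$.
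\end{proof}

\begin{lemma}\label{lem:regular}
Suppose that Assumption \ref{as:tails} holds and that $x\ge1$. Then
\begin{equation}\label{eq:flat}
\lim_{\eps\to0}\limsup_{n\to\infty}\frac{\cN(1-\eps)-\cN(1+\eps)}p=0.
\end{equation}
If Assumption \ref{as:separation} also holds, then $\Gamma(\delta)=o(p)$ for every $\delta\in(0,1]$.
\end{lemma}

\begin{proof}
Write $G_{[r]}=a+H$, where $a=Y_{r,r}/u_{r,r}$, and $a=0$ if $r<d$. Given $X_{[r]}$, the term $a$ is constant and $H$ is a centered chaos with standard deviation $\varsigma\le Cv_{[r]}$. For $\delta\in(0,1)$, the bounds \eqref{eq:chaos} give
$$\bP(|G_{[r]}-1|\le\eps)\le C(\eps/\delta)^{1/m}\,\bP(\varsigma>\delta)+C\delta^{-q/2}\,\E[\varsigma^{2q};\varsigma\le\delta]+\bP(|a-1|\le\eps+\delta^{1/4}).$$
Multiply by $n^r/p$. Use \eqref{eq:omega} and \eqref{eq:lambda} for the first two terms, and Assumption \ref{as:tails} for the last. For small $\eps$ and $\delta$, the upper limit is at most
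$$C\big((\eps/\delta)^{1/m}\delta^{-q}+\delta^{q/2}+\eps+\delta^{1/4}\big).$$
Letting $\eps\to0$ and then $\delta\to0$ proves \eqref{eq:flat}.

Consider now the part of $\Gamma(\delta)$ with $|R|=r<s=|S|$. Dropping the condition on $v_R$ bounds it by $C_\delta p_s$. Dropping the condition on $v_S$ and using \eqref{eq:tower} bounds it by $C_\delta p_r$. Under (a) we have $\min(p_r,p_s)=o(p)$, as required.

Under (b), use \eqref{eq:scales}, Jensen's inequality, and $u_{k,s}=n^{(s-r)/2}u_{k,r}$ to get
$$\sum_{S\supset[r],\ |S|=s}\E[v_S^\beta\mid X_{[r]}]\le Cn^{(s-r)(1-\beta/2)}\sum_{k\ge s}(\tau_{k,r}/u_{k,r})^\beta.$$
Karamata's theorem and \eqref{eq:lambda} give
$$n^r\,\E\big[(\tau_{k,r}/u_{k,r})^\beta;\,v_{[r]}>\delta\big]\le n^r\,\bP(v_{[r]}>\delta)+n^r\,\E\big[(\tau_{k,r}/u_{k,r})^\beta;\,\tau_{k,r}>u_{k,r}\big]\le C_\delta p.$$
Since $v_S^2\one\{v_S>\delta\}\le\delta^{2-\beta}v_S^\beta$, it follows that $\Gamma(\delta)\le C_\delta n^{1-\beta/2}p$.
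\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We must show that $\bP(V>1)-\Psi_n(t)-\cN(1)=o(\Psi_n(t)+p)$. Every subsequence has a further subsequence that falls under one of the following three cases.

\medskip\noindent\emph{Case 1: $x\ge n^\kappa$ for some $\kappa>0$.} By \eqref{eq:far} and Lemma \ref{lem:regular}, we may apply Lemma \ref{lem:gaussian}. With \eqref{eq:flat}, it gives $\bP(V>1)=\cN(1)+o(p)$. Also $\Psi_n(t)=o(p)$ by \eqref{eq:pbounds}.

\medskip\noindent\emph{Case 2: $d=1$ and $x$ is bounded.} Here $\Psi_n(t)$ is bounded below, and $\cN(1)\to0$ by \eqref{eq:pbounds} and \eqref{eq:lambda}. The claim is Hoeffding's central limit theorem.

\medskip\noindent\emph{Case 3: $d=1$, $x\to\infty$ and $x=n^{o(1)}$.} The linear components of $V$ are $f_{\{i\}}=mg_1(X_i)/(\sqrt n\,x)$. Split $V=Z+\widetilde V$, where
$$Z=\sum_{i=1}^n\pi_{\{i\}}\big(f_{\{i\}}\one\{|f_{\{i\}}|\le x^{-5}\}\big).$$
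A tilde marks the quantities that belong to the symmetric centered statistic $\widetilde V$.

Since $g_1\in L^\beta$, the linear part of $\widetilde V$ has variance at most $n^{1-\beta/2+o(1)}$. The other components have total variance $O(1/n)$. So $\tilde v_\emptyset\le n^{-c}$, where $c>0$ does not depend on $q$. Moreover, $\tilde v_{\{i\}}\le v_{\{i\}}+Cn^{-1/2}$, and $\tilde v_R=v_R$ for $|R|\ge2$. By \eqref{eq:pbounds} we have $p\ge n^{-(m+1)\bar\gamma}$. For a sufficiently large fixed $q$, Lemma \ref{lem:twosided} therefore gives
$$\tilde\rho\le C\big(n^{-cq}+n^{1-q/2}+\Lambda\big)\le Cp.$$
For large $n$ we also have $\widetilde\Gamma(\delta)\le\Gamma(\delta/2)$ and $|\widetilde G_R-G_R|\le2x^{-5}$. Lemmas \ref{lem:gaussian} and \ref{lem:regular} now yield
\begin{equation}\label{eq:jumps}
\lim_{\eps\to0}\limsup_{n\to\infty}\,p^{-1}\big|\bP(\widetilde V>1\pm\eps)-\cN(1)\big|=0.
\end{equation}

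For $Z$ we use Feller's form of Cram\'er's theorem \cite{Feller}. It says that if a sum of independent centered variables has variance one and summands bounded by $\lambda$, then its tail at $y>0$ is $(1+o(1))\bar\Phi(y)$ as $\lambda(1+y)^3\to0$. The summands of $Z$ are bounded by $2x^{-5}$, and its standard deviation is $m\|g_1\|_2/x+O(n^{-c})$. Hence
\begin{equation}\label{eq:bulk}
\bP(Z>1\pm x^{-3})=(1+o(1))\Psi_n(t).
\end{equation}

It remains to show that the two parts are rarely active together. Fix $\eps\in(0,1)$, and put
$$\mathcal E=\{|Z|>\eps,\ |\widetilde V|>x^{-3}\}.$$
Apply Theorem \ref{thm:cluster} to $\widetilde V$ with $\eta=x^{-12}$. This is allowed because $\tilde\rho\le Cn^{1-\beta/2}$ and $x=n^{o(1)}$. Apart from an event of probability $o(p)$, the inequality $|\widetilde V|>x^{-3}$ implies that a cluster exists. The expected number of clusters is at most $Cx^{12q^m}p$. For $|R|\le m$, Bernstein's inequality gives $\bP(|Z|>\eps\mid X_R)\le2e^{-c\eps^2x^2}$ for large $n$. Since $\chi_R$ depends only on $X_R$,
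$$\bP(\mathcal E)\le Cx^{12q^m}e^{-c\eps^2x^2}p+o(p)=o(p).$$
Finally,
\begin{align*}
\bP(V>1)&\le\bP(Z>1-x^{-3})+\bP(\widetilde V>1-\eps)+\bP(\mathcal E),\\
\bP(V>1)&\ge\bP(Z>1+x^{-3})+\bP(\widetilde V>1+\eps)-2\bP(\mathcal E).
\end{align*}
With \eqref{eq:jumps} and \eqref{eq:bulk}, this settles Case 3 and proves \eqref{eq:main}.

\medskip\noindent\emph{The order of the sum.} By \eqref{eq:lambda}, it is enough to prove $\cN(1)\ge cp$ under the additional hypotheses. Pass to a subsequence on which some exact pair satisfies $p_{k,r}\ge cp$. Write $G_{[r]}=a+H$ as in the proof of Lemma \ref{lem:regular}. On a further subsequence, one of the following holds.

Either $(r,r)$ is an exact pair with $p_{r,r}\ge cp$. Then \eqref{eq:up} and \eqref{eq:balance} give $\bP(G_{[r]}>1)\ge c\,\bP(a>1)\ge cn^{-r}p$.

Or $k>r$ and $\bP(|a|>1)=o(n^{-r}p)$. Then $\varsigma\ge c\sigma_{k,r}/u_{k,r}$, so \eqref{eq:up} gives $\bP(H>2)\ge cn^{-r}p$. Hence $\bP(G_{[r]}>1)\ge\bP(H>2)-\bP(|a|>1)\ge cn^{-r}p$ in this case too.
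\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pair}]
Assumption \ref{as:separation}(a) holds, so \eqref{eq:main} applies. For any other pair $(k',r')$ and any fixed $\eps>0$, the bounds \eqref{eq:chaos} give
$$n^{r'}\,\bP(|Y_{k',r'}|>\eps u_{k',r'})\le C_\eps p_{k',r'}=o(p).$$
Thus $\binom nr\bP(Y_{k,r}>u_{k,r})$ lies between $\cN(1+\eps)-o(p)$ and $\cN(1-\eps)+o(p)$. By \eqref{eq:flat}, it equals $\cN(1)+o(p)$. It is at least $cp$, by \eqref{eq:up} if $k>r$ and by \eqref{eq:balance} if $k=r$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:positive}}\label{pf:positive}

After adding a constant, we may assume $h\ge0$. Put $\lambda=r(\gamma_r-1)$, so that $\lambda>r$. For $s<r$, the hypothesis forces $\gamma_s>\gamma_r$. Since $g_r-h_r$ is a linear combination of a constant and copies of these $h_s$,
$$\bP(|g_r|>u)\sim\bP(g_r>u)\sim\bP(h_r>u).$$
So $(r,r)$ is an exact pair, it satisfies \eqref{eq:balance}, and $p_{r,r}=n^{-\lambda+o(1)}$.

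For $1\le j\le k\le m$, define
$$\gamma^*_{k,j}=2+\frac{2(\lambda-k)_+}{k+j}.$$
If $\sigma_{k,j}\in L^\gamma$ for some $\gamma>\gamma^*_{k,j}$, then the choice $F_{k,j}(u)=u^{-\gamma}$ gives $p_{k,j}=O(n^{-\lambda-c})$. By Corollary \ref{cor:pair}, it suffices to prove such a moment bound for every $(k,j)\ne(r,r)$.

We first prove it for $\bar\sigma_{k,j}=\E[h_k^2\mid X_{[j]}]^{1/2}$. For $j=k\ne r$ it is the hypothesis. Let $j<k$, and suppose that $h_j\in L^a$ and $h_k\in L^b$ with $a,b>2$. Since $h_k\ge0$, the conditional H\"older inequality gives
$$\bar\sigma_{k,j}^2\le h_j^{(b-2)/(b-1)}\,\E[h_k^b\mid X_{[j]}]^{1/(b-1)}.$$
By H\"older's inequality again, $\bar\sigma_{k,j}\in L^\gamma$, where
\begin{equation}\label{eq:interpolate}
1-\frac2\gamma=\Big(1-\frac1a\Big)\frac{b-2}{b-1}.
\end{equation}
In particular $\gamma>2$, which is enough if $\lambda\le k$.

Suppose that $\lambda>k$. The right side of \eqref{eq:interpolate} is continuous and strictly increasing in $a$ and in $b$. At $a=1+\lambda/j$ and $b=1+\lambda/k$, it equals $(\lambda-k)/(\lambda+j)=1-2/\gamma^*_{k,j}$. At least one of $j$ and $k$ differs from $r$. The corresponding exponent may be taken strictly above its critical value, and the other may be taken arbitrarily close to its own. This gives $\gamma>\gamma^*_{k,j}$.

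Finally, $g_k=\sum_{J\subseteq[k]}(-1)^{k-|J|}h_{|J|}(X_J)$, with $h_0=\theta$. So $\sigma_{k,j}$ is bounded by a constant plus a sum of copies of $\bar\sigma_{k',j'}$ with $k'\le k$ and $j'\le j$. The exponent $\gamma^*$ is nonincreasing in both indices, so every term with $(k',j')\ne(r,r)$ has a moment of order above $\gamma^*_{k,j}$. The term $\bar\sigma_{r,r}=h_r$ can occur for $(k,j)\ne(r,r)$ only if $k>r$ and $j\ge r$. In that case $\gamma^*_{k,j}<\gamma^*_{r,r}=\gamma_r$, so this term has such a moment as well. \qed

\end{document}
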